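# The Inverse A/B Testing Problem with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk-neutral firm tests an idea in an experiment with Gaussian noise of known variance. The value of the experiment as a function of its size, called the production function, has a classical closed form when the prior over idea quality is Gaussian. We ask whether this formula characterizes the Gaussian prior, up to reflection, among priors with a finite mean. It does if and only if the Gaussian mean $M$ is zero. First, a conservation law shows that every symmetric prior with no atom at zero is determined by its production function. Second, when $M\neq0$ the formula also holds exactly for non-Gaussian log-concave priors that match any given number of Gaussian moments, and for priors with one power tail of any index above one. Third, when $M\ne0$ the prior means compatible with the formula are exactly those of absolute value at least $|M|$.

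## 1 Introduction

A firm's beliefs about an idea affect the size of its A/B test through a single curve, the production function. Azevedo, Mao, Montiel Olea, and Velez (2021), henceforth AMMV, study this curve under a Gaussian prior $\mathcal N(M,s^2)$. Starting from a formula of Grundy et al. (1956) and Raiffa and Schlaifer (1961), they work out how the optimal sample size responds to $M$ and $s$.

This paper asks the converse question. Suppose that a firm values experiments of every size exactly as the Gaussian formula prescribes. Must its prior be Gaussian? The answer tells us how much the demand for data reveals about beliefs, and how much of the Gaussian assumption the formula uses.

We obtain three main results. First, the answer is yes when $M=0$. A weighted integral of the marginal product of data has a universal upper bound, attained exactly by the symmetric priors with no atom at zero. Each of these priors is determined by its production function (Proposition 2).

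Second, the answer is no for every $M\neq0$, however small. The Gaussian production function is shared by families of log-concave priors of arbitrarily large dimension (Proposition 4). It is also shared by priors with one fat tail, including priors with infinite variance (Proposition 5).

Third, we find exactly what the formula reveals about the mean when $M\neq0$. Every prior with the Gaussian production function has a mean at least as far from zero as $M$ (Proposition 3), and every such mean occurs (Proposition 5).

The information missing from the production function is supplied by the implementation threshold. The two together determine the prior (Proposition 1).

Section 2 sets up the problem, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The appendix contains the proofs.

## 2 Model

### 2.1 The Model

The quality $\Delta$ of an idea has distribution $G$. Throughout, a *prior* is a distribution with a finite mean $M_G$ and positive mass on each side of zero. Without the second condition, experiments are worthless.

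An experiment of size $n>0$ costs $cn$ and yields a signal $\hat\Delta\sim\mathcal N(\Delta,\sigma^2/n)$, where $\sigma$ is known. The firm implements the idea when its posterior mean is positive. The production function is
$$f_G(n)=\mathbb E\big[\mathbb E[\Delta\mid\hat\Delta]^+\big]-M_G^+,$$
with $f_G(0)=0$. An optimal sample size $n^*(c)$ maximizes $f_G(n)-cn$.

Two priors are *equivalent* if they have the same production function. Equivalence does not depend on $\sigma$, because $f_G$ depends on $(n,\sigma)$ only through $n/\sigma^2$. Every prior is equivalent to its reflection, the law of $-\Delta$.

### 2.2 Related Literature

The closest results are those of Azevedo et al. (2020), who derive the marginal product for general priors. Under their assumptions, large experiments reveal the prior density at zero, and small experiments reveal the index of power tails. These asymptotic statements do not decide whether two priors can have the same curve. The fat tails constructed here lie only on the side of the prior mean, so they do not conflict with that analysis.

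Keppo et al. (2008) derive the demand for Gaussian information with two states. Goldberg and Johndrow (2017) study optimal thresholds, including the zero threshold under symmetry. Sudijono et al. (2024) allocate users across many ideas. With risk neutrality their allocation depends on the prior only through $f_G$, so equivalent priors lead to the same allocations.

The analogous question for squared-error estimation is the MMSE conjecture of Guo et al. (2011). Ledoux (2016) and Mansanarez et al. (2023) proved special cases, and a recent preprint gives a counterexample (arXiv:2612.27963). In that problem a Gaussian prior is determined up to translation, since it uniquely maximizes the risk for its variance. Here uniqueness fails at the Gaussian itself.

Several of our tools are classical. Proposition 1 is a uniqueness argument for the noncharacteristic Cauchy problem for the heat equation. Formula (10) is a variant of Hill's (1967) contour solution of that problem, and Jaimungal et al. (2009) use a related Laplace transform to prescribe first-passage laws. Our task is to make the solution a probability density. The last step in the proof of Proposition 3 follows Bender's (1975) method for divergent series.

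### 2.3 Notation and the Production Function

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. In this subsection $\sigma=1$. Define
$$Z(n,y)=\int e^{y\delta-n\delta^2/2}\,dG(\delta),\qquad F(n,y)=\int\delta\,\Phi\Big(\sqrt n\,\delta-\frac y{\sqrt n}\Big)\,dG(\delta).$$
Here $F(n,y)$ is the payoff from implementing when $n\hat\Delta>y$, and $F_y=-n^{-1/2}\phi(y/\sqrt n)Z_y$.

The posterior mean has the sign of $Z_y(n,n\hat\Delta)$, and $Z_y$ increases strictly in $y$ from $-\infty$ to $\infty$. Its unique zero $y(n)$ is real-analytic, and the *threshold t-statistic* is $t_n^*=y(n)/\sqrt n$. The envelope theorem gives, as in Azevedo et al. (2020),
$$f_G(n)+M_G^+=\max_yF(n,y),\qquad f_G'(n)=\frac{\phi(t_n^*)}{2\sqrt n}\,Z_{yy}(n,y(n)).\tag{1}$$

Also $f_G(0+)=0$, because $|F(n,y)-M_G\Phi(-y/\sqrt n)|\le\mathbb E[|\Delta|\min(1,\sqrt n|\Delta|)]$. By analyticity, two priors are therefore equivalent as soon as their marginal products agree on an open interval.

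For $G_0=\mathcal N(-\mu,1)$ we have $y(n)=\mu$ and
$$f_0'(n)=\frac{e^{-\mu^2/2}\,\phi(\mu/\sqrt n)}{2\sqrt n\,(1+n)^{3/2}}.\tag{2}$$

## 3 Main Results

### 3.1 Implementation Thresholds

**Proposition 1** (Thresholds and Marginal Products). *Two priors with the same $f'(n)$ and the same $t_n^*$ on an open interval of sample sizes are equal.*

Distinct equivalent priors must therefore use different thresholds. This suggests how to find them: hold $f$ fixed, change the threshold, and solve for the prior.

### 3.2 Symmetric Priors

Symmetry always means symmetry about zero.

**Proposition 2** (Conservation Law). *Every prior satisfies*
$$\int_0^\infty\sqrt n\,f_G'(n)\,dn\le\frac{\sigma}{\sqrt{2\pi}}\,\mathbb P(\Delta\neq0),\tag{3}$$
*with equality if and only if it is symmetric. If $G$ is symmetric and has no atom at zero, then no other prior is equivalent to $G$, and*
$$\int_0^\infty n^*(c)^{3/2}\,dc=\frac{3\sigma}{2\sqrt{2\pi}}.\tag{4}$$

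The uniqueness statement places no symmetry restriction on the competing prior. It covers $\mathcal N(0,s^2)$ and the two-point least favorable prior of AMMV.

Equation (4) also bears on comparative statics. AMMV find that a higher prior variance can either raise or lower the sample size. For $M=0$, the conservation law shows that this is unavoidable. Given any two distinct symmetric priors with no atom at zero, each calls for the strictly larger experiment at some cost.

### 3.3 Gaussian Priors with Nonzero Mean

By reflection, it suffices to consider $M<0$ and $M_G\le0$. We begin with what the production function does reveal.

**Proposition 3** (Bounds on the Mean and on Gains). *Let $M<0$, and let $G$ be equivalent to $\mathcal N(M,s^2)$ with $M_G\le0$. Then:*

1. *$M_G\le M$.*
2. *$\mathbb E_G[e^{\lambda\Delta}]<\infty$ for $0\le\lambda<2|M|/s^2$.*
3. *If $M_G<M$, then $\mathbb E_G[e^{\lambda\Delta}]=\infty$ for $\lambda>2|M|/s^2$.*

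The proof expands the production function at $n=0$. The expansion diverges, and the growth of its coefficients forces $M-M_G$ to equal a limit of nonnegative moments of the right tail. Thus a lower mean has to be offset by rare large gains.

**Proposition 4** (Log-Concave Equivalent Priors). *Let $M\neq0$. For all positive integers $J$ and $d$, there is a $d$-parameter family of distinct priors equivalent to $\mathcal N(M,s^2)$. Each has a positive log-concave density and the same first $J$ moments as $\mathcal N(M,s^2)$.*

For $J\geq2$, at most one member of the family is Gaussian.

The case $M=0$ differs because of the total mass. Suitable small changes of the threshold yield a positive function with the right marginal product, but this function must also integrate to one. When $M=0$, inequality (3) says that the Gaussian already uses the least mass that can generate its marginal product. When $M\neq0$, the mass varies to first order, and restoring it uses up only one parameter.

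**Proposition 5** (Fat-Tailed Equivalent Priors). *Let $M'<M<0$ and $\alpha>1$. There is a prior equivalent to $\mathcal N(M,s^2)$ that has a positive density, has mean $M'$, and satisfies*
$$0<\liminf_{x\to\infty}x^\alpha\,\mathbb P(\Delta<-x)\le\limsup_{x\to\infty}x^\alpha\,\mathbb P(\Delta<-x)<\infty.$$

Both the mean bound and the exponent $2|M|/s^2$ in Proposition 3 are therefore sharp. For every $M\neq0$,
$$\{M_G:\ G\text{ is equivalent to }\mathcal N(M,s^2)\}=(-\infty,-|M|\,]\cup[\,|M|,\infty).$$

## 4 Illustrative Examples

AMMV consider $M=-5$, $s=5$, and $\sigma=30$. They report optimal sample sizes of 110, 172, and 430 at three cost levels. By Proposition 5, some prior with mean $-50$ and infinite variance leads to the same sample sizes and the same optimal profits, at these costs and all others. By Proposition 3, no prior with mean $-4.9$ has the same production function.

This matters for valuing an experimentation platform. Relative to implementing every idea untested, a firm with $M_G<0$ gains $f(n^*)-cn^*+|M_G|$. Among the negative-mean priors with AMMV's production function, the Gaussian minimizes this gain, and the gain has no upper bound.

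A second example shows why Proposition 2 excludes an atom at zero. Let $G$ put mass $3/8$ on each of $\pm2$ and mass $1/4$ on $0$. Let $H$ put mass $3/4$ on $1$ and mass $1/4$ on $-3$. A signal cutoff $x$ under $H$ and a cutoff $x+1$ under $G$ both yield
$$\tfrac34\,\Phi\big(\sqrt n(1-x)/\sigma\big)-\tfrac34\,\Phi\big(\sqrt n(-3-x)/\sigma\big).$$
So $G$ and $H$ are equivalent. Since $M_H=0$, a zero mean cannot replace symmetry either.

## 5 Conclusion

The Gaussian production function determines the prior up to reflection exactly when $M=0$. Otherwise it gives sharp bounds on the mean and on one tail, while the other tail can be fat. The equivalent priors constructed here are close to the Gaussian in total variation. We do not describe the whole equivalence class, and it remains open how far it extends.

## A Proofs

We set $\sigma=1$. Rescaling quality preserves equivalence, so in Sections A.3–A.5 the Gaussian prior is $G_0=\mathcal N(-\mu,1)$, with $\mu=|M|/s>0$ and density $g_0$. The constant $C$ may change from line to line.

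### A.1 Proof of Proposition 1

*Proof.* Let $D$ be the difference of the two functions $Z_y$, and let $d_j(n)=\partial_y^jD(n,y(n))$. On the given interval $d_0=0$, and $d_1=0$ by (1). Since $D_n=-\frac12D_{yy}$,
$$d_j'=-\tfrac12d_{j+2}+y'd_{j+1}.$$
By induction every $d_j$ vanishes. The function $D(n,\cdot)$ is entire, so it is zero. By uniqueness of Laplace transforms, the priors agree away from zero. Both have mass one, so they are equal. □

### A.2 Proof of Proposition 2

*Proof.* Let $r(n)=\mathbb E[\Delta^+]-\max_yF(n,y)$. Taking $y=0$ gives
$$0\le r(n)\le\mathbb E\big[|\Delta|\,\Phi(-\sqrt n|\Delta|)\big].$$
Hence $r(\infty)=0$ and $r(n)=\int_n^\infty f_G'$. By Tonelli's theorem,
$$\int_0^\infty\sqrt n\,f_G'(n)\,dn=\int_0^\infty r(x^2)\,dx\le\mathbb P(\Delta\ne0)\int_0^\infty\Phi(-x)\,dx,$$
which is (3).

Equality holds if and only if $y(n)=0$ for all $n$, that is, $\int\delta e^{-n\delta^2/2}dG=0$ for all $n$. By uniqueness of Laplace transforms in the variable $\delta^2/2$, this is symmetry.

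Now let $G$ be symmetric with no atom at zero, and let $H$ be equivalent to $G$. The left side of (3) equals $1/\sqrt{2\pi}$ for both priors, so $H$ also attains equality and is symmetric. Both thresholds vanish, and Proposition 1 gives $H=G$.

Finally, $f_G'(n)=\frac1{2\sqrt n}\int\delta^2\phi(\sqrt n\delta)\,dG$ decreases strictly from $\infty$ to $0$, so $n^*$ is its inverse. Tonelli's theorem gives $\int n^*(c)^{3/2}dc=\frac32\int\sqrt n f_G'(n)\,dn$, which proves (4). □

### A.3 Proof of Proposition 3

*Proof.* Define $U(x)=\mathbb E_G[\Delta\,1\{\Delta>x\}]$, $u(x)=e^{\mu x}U(x)$, and
$$h_n(\xi)=\int u(x)e^{-n(x-\xi)^2/2}dx,\qquad V(n,\xi)=e^{-\mu\xi}h_n(\xi).$$
Conditioning on the noise gives $F(n,\mu+n\xi)=\sqrt n\,\phi(\mu/\sqrt n)\,V(n,\xi)$. Let $u_0$ be the function $u$ for $G_0$. Equivalence says that
$$\max_\xi V(n,\xi)=V_0(n):=\int u_0(x)e^{-nx^2/2}dx.\tag{5}$$
Call the maximizer $\xi_n$. Since $u_0$ has all moments, $V_0$ has an asymptotic power series at zero. By (2) and l'Hôpital's rule, $V_0(n)\sim c_0n$, where $c_0=\mu^{-2}e^{-\mu^2/2}$.

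**Part 1: The maximizer converges as $n\to0$.** The negative part of $u$ is at most $|M_G|e^{\mu x}1\{x<0\}$, so it has all moments. Since $h_n(0)\le V_0(n)\to0$, monotone convergence shows that $u$ is integrable and $\int u\le0$.

The function $U$ is nondecreasing on $(-\infty,0)$ and nonnegative on $[0,\infty)$, and it is positive just to the right of zero. Hence there is a point $x_0$ with $(x-x_0)u(x)\ge0$ for all $x$. It follows that $e^{n(\xi-x_0)^2/2}h_n(\xi)$ is nondecreasing in $\xi$. In particular, once $h_n$ is positive it stays positive.

By (5), $e^{-\mu\xi_n}\|u\|_1\ge V_0(n)$. Thus $\xi_n\le\ell_n:=C\log(1/n)$ for small $n$, and $h_n(\ell_n)>0$. Dominated convergence gives $\int u\geq0$, and so $\int u=0$. Therefore
$$\int u^+\big(1-e^{-n(x-\ell_n)^2/2}\big)dx\le\int u^-\big(1-e^{-n(x-\ell_n)^2/2}\big)dx=O(n\ell_n^2).$$
Taking $n=X^{-2}$ yields $\int_X^\infty u^+=O(X^{-2}\log^2X)$. So $\int|xu|<\infty$, and $a_1:=\int xu=\int(x-x_0)u>0$.

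Uniformly on $|\xi|\le\ell_n$, we have $|h_n(\xi)|\le\sqrt n\int|x-\xi|\,|u|=O(\sqrt n\,\ell_n)$, and hence
$$h_n'(\xi)/n=\int xu(x)e^{-n(x-\xi)^2/2}dx-\xi h_n(\xi)\to a_1.$$
Since $h_n(0)\le Cn$, there is a fixed $C'$ with $h_n(-C')<0$ for small $n$. Thus $-C'<\xi_n\le\ell_n$. The first-order condition $h_n'(\xi_n)=\mu e^{\mu\xi_n}V_0(n)$ now shows that $\xi_n$ has a finite limit $\xi_0$.

Replace $U$ by $U(\cdot+\xi_0)$, which translates $V$ in $\xi$. Then $\xi_n\to0$. Equation (5) and $\int u=0$ still hold, and $U$ is still bounded, nonnegative for large $x$, and convergent to $M_G$ at $-\infty$.

**Part 2: All moments of $u$ are finite.** Whenever the integral converges, let
$$P_j(\xi)=\frac{(-1)^j}{2^jj!}\,e^{-\mu\xi}\int(x-\xi)^{2j}u(x)\,dx.$$
Suppose that $\int x^{2j}|u|<\infty$ but $\int x^{2j+2}|u|=\infty$ for some $j\ge0$. Write $V=\sum_{k=1}^jn^kP_k+\rho$.

The Taylor remainder of $e^{-t}$ after degree $j$ has sign $(-1)^{j+1}$ and size at most $C\min(t^j,t^{j+1})$. Since $u^-$ has all moments, dominated convergence and Fatou's lemma give
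$$\rho=o(n^j),\qquad(-1)^{j+1}\rho/n^{j+1}\to+\infty,\tag{6}$$
uniformly on $|\xi|\le1$. For $j=0$ this contradicts $V(n,\xi_n)>0$.

Thus the second moment is finite, and $V/n\to P_1$ uniformly on $[-1,1]$. By (5), $P_1$ attains its maximum $c_0$ at zero. Since $e^{\mu\xi}P_1$ is affine,
$$P_1(\xi)=c_0(1+\mu\xi)e^{-\mu\xi}.$$
This maximum is unique and nondegenerate.

For $j\ge1$, it follows that $\max_{|\xi|\le1}\sum_{k=1}^jn^kP_k(\xi)$ is a convergent power series for small $n>0$. Its difference from $V_0$ has an asymptotic power series and is $o(n^j)$, so it is $O(n^{j+1})$. This contradicts (6).

**Part 3: Growth of the coefficients.** For $j\ge1$, let $p_j=P_{j+1}$, and let $v_j$ be the coefficient of $n^{j+1}$ in the expansion of $V_0$. Let $\|\cdot\|$ be the supremum norm on the complex unit disc.

For a small bounded holomorphic function $p$ on the disc, $P_1+p$ has a unique critical point near zero. By the implicit function theorem, the critical value is a holomorphic functional of $p$. Its expansion is $c_0+p(0)$ plus $l$-linear terms of norm at most $C^l$, for $l\ge2$. Apply this to truncations of $\sum n^jp_j$ and compare coefficients in (5). We obtain
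$$|v_j-p_j(0)|\le\sum_{l\ge2}C^l\sum_{j_1+\dots+j_l=j}\|p_{j_1}\|\cdots\|p_{j_l}\|,\tag{7}$$
where all indices are positive.

Define
$$b_j=\frac{\int_{-\infty}^0x^{2j+2}e^{\mu x}dx}{2^{j+1}(j+1)!}=\frac{(2j+1)!!}{\mu^{2j+3}},\qquad\kappa_j=\frac{\int_0^\infty x^{2j+2}u^+(x)\,dx}{2^{j+1}(j+1)!}.$$
As $x\to-\infty$, $e^{-\mu x}u_0(x)\to-\mu$ and $e^{-\mu x}u(x)\to M_G$. The right tail of $u_0$ is Gaussian. Hence
$$(-1)^{j+1}v_j=(-\mu+o(1))\,b_j,\qquad(-1)^{j+1}p_j(0)=\kappa_j+(M_G+o(1))\,b_j.\tag{8}$$

We also have $\|p_j\|\le C(\kappa_j+b_j)$. Indeed, on $|x|\ge j/(2\mu)$ we have $(|x|+1)^{2j+2}\le Cx^{2j+2}$. The remaining values of $x$ contribute $o(b_j)$, by Stirling's formula. By (8), it follows that $\|p_j\|\le C(b_j+|v_j-p_j(0)|)$.

Let $B=\sum_{j\ge1}b_jn^j$, a formal series. By (7) and induction, $\|p_j\|$ is at most the $j$th coefficient of the formal solution $X$, with $X(0)=0$, of
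$$X=CB+\frac{C^2X^2}{1-CX}.$$
This solution is an analytic function of $B$ near $B=0$. So the right side of (7) is at most the $j$th coefficient of $\sum_{l\geq2}C^lB^l$, for a larger $C$.

The ratio $b_j/b_{j-1}=(2j+1)/\mu^2$ is increasing. For $j\geq3$ this gives
$$\sum_{k=1}^{j-1}b_kb_{j-k}\le2b_1b_{j-1}+jb_2b_{j-2}\le Cb_{j-1}.$$
By induction on $l$, the $j$th coefficient of $B^l$ is at most $C^lb_{j-l+1}$. Consequently
$$|v_j-p_j(0)|\le\sum_{l=2}^jC^lb_{j-l+1}=O(b_{j-1})=o(b_j).$$
Combining this with (8), we find
$$\lim_{j\to\infty}\kappa_j/b_j=-\mu-M_G.\tag{9}$$
Since $\kappa_j\ge0$, claim 1 follows.

Expand $\cosh(tx)$ in powers of $x$. By (9), $\int_0^\infty\cosh(tx)u^+(x)\,dx$ is finite for $0\le t<\mu$, and it is infinite for $t=\mu$ if $M_G<-\mu$. Translation does not affect finiteness. For the original $U$ and $\lambda>0$,
$$\int_0^\infty e^{\lambda x}U(x)\,dx=\lambda^{-1}\,\mathbb E_G\big[\Delta^+(e^{\lambda\Delta}-1)\big].$$
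Claims 2 and 3 follow. □

### A.4 Proof of Proposition 4

We first give a construction that is also used in Section A.5. Fix an integer $N\ge1$. Let $I=[-\frac14,0]$ and
$$\Omega=\{w\ne-1:|\arg(w+1)|<\tfrac{7\pi}8\}\cup\{w:|w+1|>\tfrac32\},\qquad\omega(w)=\Big(\frac w{w+2}\Big)^N\Big(\frac{w+1}{w+2}\Big)^{3/2}.$$
On $\Omega$, the function $\omega$ is holomorphic and $|\omega(w)|\le C\min(1,|w|^N,|w+1|)$.

Let $\psi$ be holomorphic on $\Omega\setminus I$, with $\psi(\bar w)=\overline{\psi(w)}$ and continuous boundary values on each side of $I$. Assume that $\|\psi\|:=\sup|\psi|\le1$. Set
$$y(w)=\mu+\omega(w)\psi(w),\qquad K(w)=\frac{e^{-\mu^2/2}}{(1+w)^{3/2}}\exp\Big(\frac{y(w)^2-\mu^2}{2w}\Big).$$
For $\delta\ne0$, define
$$g_\psi(\delta)=\frac1{4\pi i|\delta|}\int_{\operatorname{Re}w=w_0}K(w)\,e^{w\delta^2/2-y(w)\delta}\,dw.\tag{10}$$
The function $y$ is bounded and $|K|\le C|1+w|^{-3/2}$. So $g_\psi$ is well defined, real, and independent of $w_0>0$.

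**Lemma 1.** *If $g_\psi$ is the density of a prior, then this prior is equivalent to $G_0$ and has threshold $t_n^*=y(n)/\sqrt n$.*

*Proof.* Take $w_0<n$, and put $A=n-w$ and $B=y(n)-y(w)$. On the line of integration,
$$\int\operatorname{sgn}(\delta)e^{B\delta-A\delta^2/2}d\delta=\sum_{j\ge0}\frac{2^{j+1}j!}{(2j+1)!}\frac{B^{2j+1}}{A^{j+1}},\qquad\int|\delta|e^{B\delta-A\delta^2/2}d\delta=\sum_{j\ge0}\frac{2^{j+1}j!}{(2j)!}\frac{B^{2j}}{A^{j+1}}.$$
Both $B$ and $B/A$ are bounded and holomorphic on $\operatorname{Re}w\ge w_0$. So the first series is bounded and holomorphic there, and the second is $2/(n-w)$ plus such a function.

Apply Fubini's theorem to (10) and close the contour on the right. This gives $Z_y(n,y(n))=0$ and $Z_{yy}(n,y(n))=K(n)$. Substituting into (1) gives (2). □

**Lemma 2.** *We have*
$$g_\psi(\delta)=g_0(\delta)R_\psi(\delta)+\frac{\mathcal J(\delta)}{|\delta|}1\{|\delta|>2\},\qquad\mathcal J(\delta)=\frac1{4\pi i}\oint_IK(w)e^{w\delta^2/2-y(w)\delta}dw,$$
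*where the loop around $I$ is counterclockwise, $R_0=1$, and $|R_\psi-R_{\tilde\psi}|\le C\|\psi-\tilde\psi\|$ uniformly in $\delta$. If $\psi$ is holomorphic on all of $\Omega$, then $\mathcal J=0$, and $R_\psi$ extends holomorphically to $|\operatorname{Im}\delta|<1/6$ with $|R_\psi-1|\le C\|\psi\|$.*

*Proof.* Substitute $z=(1+w)\delta^2/2$. Deform the line to the contour $\Gamma_r$ formed by the rays $\arg z=\pm3\pi/4$, $|z|\ge r$, and the circular arc through $z=r$.

For $|\delta|\le2$, take $r=4$. Then $|1+w|\ge2$ on the contour, and $I$ is not crossed. For $|\delta|>2$, take $r=1$. Then $|1+w|<1/2$ on the arc, and crossing $I$ contributes $\mathcal J/|\delta|$. The integral over $\Gamma_r$ contributes $g_0R_\psi$, where
$$R_\psi(\delta)=\frac{\sqrt\pi}{4\pi i}\int_{\Gamma_r}z^{-3/2}e^z\exp\Big(\frac{y^2-\mu^2}{2w}-(y-\mu)\delta\Big)dz.\tag{11}$$
Hankel's formula for the gamma function gives $R_0=1$.

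We have $|\omega/w|\le C$ and $|\omega\delta|\le C|\delta|\,|1+w|^{1/2}\le C\sqrt{|z|}$. So the last exponential in (11) is Lipschitz in $\psi$ with constant $Ce^{C\sqrt{|z|}}$. This is integrable against $|e^z|$ on $\Gamma_r$, which proves the bound.

If $\psi$ is holomorphic on $\Omega$, we may use $r=1$ for every $\delta$. Let $\delta\ne0$ be complex with $|\operatorname{Im}\delta|<1/6$. If $|\delta|\le1$, then $|1+w|\ge2$ on $\Gamma_1$. Otherwise $|\arg\delta^2|<\pi/8$. In both cases $w\in\Omega$ and the same bound holds. The singularity at $\delta=0$ is bounded, hence removable. □

Let $\psi_k=(w+2)^{-k}$ for $k\ge0$. The same domination shows that, for a finite sum $\psi=\sum\theta_k\psi_k$, the moments of $g_\psi$ are smooth in $\theta$ near zero. Let $\dot g_k=\partial_\theta g_{\theta\psi_k}|_{\theta=0}$.

**Lemma 3.** *If a polynomial $p$ satisfies $\int p\,\dot g_k=0$ for every $k$, then $p(\delta)$ is a constant times $\delta$.*

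*Proof.* Differentiating (10) and inverting the Laplace transform $w^{N-1}(w+2)^{-N-k-3/2}$ gives
$$|\delta|\,\dot g_k(\delta)=-\frac d{d\delta}\big[e^{-\mu\delta}\beta_k(\delta^2/2)\big],\qquad\beta_k(r)=C_k\frac{d^{N-1}}{dr^{N-1}}\big(r^{N+k+1/2}e^{-2r}\big),$$
with $C_k>0$. Let $Q=(p(\delta)/\delta)'$. Since $\beta_k=O(r^{3/2})$ at zero, integration by parts on each half-line gives
$$\int p\,\dot g_k=\int_0^\infty D(r)\beta_k(r)\,dr,\qquad D(\delta^2/2)=\frac{Q(\delta)e^{-\mu\delta}-Q(-\delta)e^{\mu\delta}}\delta.$$

The function $rD(r)$ is entire of order at most $1/2$. We may therefore integrate by parts $N-1$ more times without boundary terms. It follows that $D^{(N-1)}(r)\,r^{N+1/2}e^{-2r}$ is orthogonal to all polynomials on $(0,\infty)$. It is integrable and decays exponentially, so it vanishes. Thus $D$ is a polynomial. Since $\mu>0$, the factor $e^{\mu\delta}$ forces $Q=0$. □

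*Proof of Proposition 4.* Take $N=1$. By Lemma 3, the vectors $\big(\int\delta^j\dot g_k\big)_{0\le j\le J,\,j\ne1}$ span $\mathbb R^J$. Choose $m\ge J+d$ so that the first $m$ of them span, and let $\psi=\sum_{k<m}\theta_k\psi_k$.

By the implicit function theorem, there is a manifold of dimension $m-J$ through $\theta=0$ on which $g_\psi$ has mass one and the Gaussian moments of orders $2,\dots,J$. For small $\theta$, Lemma 2 and Cauchy's estimates give $g_\psi>0$ and $(\log g_\psi)''=-1+O(|\theta|)$, uniformly in $\delta$.

By Lemma 1 these priors are equivalent to $G_0$. Different values of $\theta$ give different thresholds, and hence different priors. Their means are negative for small $\theta$, and all their exponential moments are finite. Proposition 3 then shows that their means equal $-\mu$. □

### A.5 Proof of Proposition 5

*Proof.* Take $N\ge\alpha+1$, and let $\Lambda_0=-\mu-M'>0$. We use parameters $L\geq4$, $\Lambda\in[\Lambda_0/2,2\Lambda_0]$, and a small real $\theta$. The constants $C$ below do not depend on them.

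**Part 1: The threshold.** Let $A$ be the distribution function with density proportional to $r^{-\alpha}e^{-1/r}$ on $r>0$. Define
$$a(T)=\mu\Lambda A(T-L),\qquad W(T)=\frac{e^{\mu^2(T-1)/2}}{\sqrt{2\pi}\,(T-1)^{3/2}},\qquad\chi(1/T)=-\frac{a(T)}{T\,W(T)\,\omega(-1/T)}$$
for $T>L$, and let $\chi=0$ outside $(0,1/L)$. Because $W$ grows exponentially, $\chi$ is a real $C^1$ function whose $C^1$ norm tends to zero as $L\to\infty$.

Hence the Cauchy transform
$$\zeta(w)=\frac1\pi\int\frac{\chi(v)}{w+v}\,dv$$
has continuous boundary values on each side of $I$, and $\|\zeta\|\to0$ as $L\to\infty$. By the Plemelj formula, $\operatorname{Im}\zeta(-v-i0)=\chi(v)$.

By Lemma 3 with $p=1$, we can choose $k$ with $\int\dot g_k\ne0$. Set $\psi=\theta\psi_k+\zeta$.

**Part 2: Positivity.** Let $\phi_T$ be the $\mathcal N(0,T)$ density, extended to complex arguments. Put $x=\delta+\mu T$ and $e_T=T\,[y(-1/T-i0)-\mu]$. Collapse the loop in Lemma 2 onto $I$ and substitute $w=-1/T$. This gives
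$$\mathcal J(\delta)=\int_L^\infty W(T)\operatorname{Im}\phi_T(x+e_T)\,dT.$$
By construction, $W(T)\operatorname{Im}e_T=-a(T)$ and $|e_T|\le C\|\psi\|T^{1-N}$.

For $|z|\le1/2$ and $T\geq1$, we have $|\phi_T''(x+z)|\le C\phi_T(x)e^{|x|/T}$. Integrate $\phi_T'$ along the vertical segment from $x+\operatorname{Re}e_T$ to $x+e_T$. For small $\|\psi\|$, this yields
$$\big|W(T)\operatorname{Im}\phi_T(x+e_T)+a(T)\phi_T'(x)\big|\le C\|\psi\|\,a(T)\,T^{1-N}\phi_T(x)e^{|x|/T}.\tag{12}$$

Define $\Psi_T(\delta)=2e^{-2\mu\delta}\Phi\big((\delta-\mu T)/\sqrt T\big)$. Then $\partial_T\Psi_T=\phi_T'(x)$. Moreover, $\mu\Psi_T$ is the density of $-\mu T+\sqrt T\,X+E$, where $X$ is standard normal and $E$ is an independent exponential variable with rate $2\mu$. Integration by parts gives
$$-\int_L^\infty a(T)\phi_T'(x)\,dT=\int_L^\infty a'(T)\Psi_T(\delta)\,dT=\Lambda\gamma(\delta).$$
Here $\gamma$ is the density of $Y=-\mu\tau+\sqrt\tau X+E$, where $\tau-L$ has distribution $A$ and is independent of $(X,E)$.

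To bound the error, note that
$$\Psi_{T+1}(\delta)=\int\phi_T(x-v)\Psi_1(v)\,dv\ge C^{-1}\phi_T(x)e^{|x|/T}.$$
The inequality follows by keeping only those $v$ that have the sign of $x$ and satisfy $1\le|v|\le2$. Also, for $T\ge L$,
$$a(T)T^{1-N}\le\mu\Lambda T^{-\alpha}\le Ca'(T+1).$$
So the integral over $T$ of the right side of (12) is at most $C\|\psi\|\Lambda\gamma(\delta)$. Lemma 2 now gives, uniformly in $\delta$,
$$g_\psi(\delta)=\big(1+O(\|\psi\|)\big)\Big[g_0(\delta)+\Lambda\frac{\gamma(\delta)}{|\delta|}1\{|\delta|>2\}\Big].\tag{13}$$
For small $\theta$ and large $L$, the function $g_\psi$ is therefore positive, with finite mass and finite first moment.

**Part 3: Mass, mean, and tail.** As $L\to\infty$, $Y\to-\infty$ in probability. By Lemma 2 and (13),
$$\int g_\psi=1+\theta\int\dot g_k+O(\theta^2)+o(1),\qquad\int\delta\,g_\psi=-\mu-\Lambda+O(|\theta|)+o(1).$$
The $o(1)$ terms vanish as $L\to\infty$, uniformly in $(\theta,\Lambda)$. For fixed $L$, both integrals are continuous in $(\theta,\Lambda)$, by dominated convergence.

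Fix a small $\theta_0>0$ and then a large $L$. On the rectangle $[-\theta_0,\theta_0]\times[\Lambda_0/2,2\Lambda_0]$, the function $\int g_\psi-1$ has opposite signs on the two sides $\theta=\pm\theta_0$. The function $\int\delta g_\psi-M'$ has opposite signs on the other two sides. By the Poincaré–Miranda theorem, they have a common zero. At that point $g_\psi$ is the density of a prior with mean $M'$, which is equivalent to $G_0$ by Lemma 1.

It remains to check the tail. Fix $\epsilon\in(0,1)$ and let $t\to\infty$. On $\{\mu\tau<(1-\epsilon)t\}$, the conditional probability of $Y<-t$ given $\tau$ is at most $\Phi(-\epsilon\sqrt{\mu t})$. On $\{\mu\tau>(1+\epsilon)t\}$ it tends to one uniformly. Hence $\mathbb P(Y<-t)\sim\mathbb P(\mu\tau>t)$, which is asymptotic to a positive multiple of $t^{1-\alpha}$. Finally,
$$\frac{\mathbb P(-2t\le Y<-t)}{2t}\le\int_{-\infty}^{-t}\frac{\gamma(\delta)}{|\delta|}\,d\delta\le\frac{\mathbb P(Y<-t)}t.$$
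Both bounds have order $t^{-\alpha}$, and (13) completes the proof. □
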